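# On the Arity of Translations from Contextual Weak Completion Semantics into Answer Set Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dietz Saldanha and Fandinno translated programs under the Weak Completion Semantics (WCS) into programs with a unique answer set. They asked whether default negation yields a translation of programs with the context operator as well. We determine the cost of such a translation for function-free programs over unordered databases, reading a contextual program as the limit of its fixed-point iteration. If the defined predicates have arity at most $k$ and each atom is revised a bounded number of times, there is a normal translation of arity $2k$ with a unique answer set. Our main result is that this is optimal for every $k\geq1$. We give such a program, with $O(n^{k+1})$ ground rules over $n$ objects, for which every non-disjunctive translation having exactly one answer set on each finite or countable database has answer sets with $\Omega(n^{2k})$ atoms. The same bound holds for the atoms that are not false under the well-founded semantics. The proof also shows that the doubling of arities in the Gurevich–Shelah theorem is optimal for parameter-free fixed points.

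## 1 Introduction

The Weak Completion Semantics (WCS) [12] models human reasoning by a three-valued operator, due to Stenning and van Lambalgen [17], which is applied repeatedly until nothing changes. Its standard test case is Byrne's suppression task [2]. Most people who are told

> *If she has an essay to finish, then she will study late in the library,* and *she has an essay to finish,*

conclude that she will study late in the library. Far fewer do so once they are reminded that the library has to be open.

The *context operator* [5] lets a program disregard an exception of which it has no knowledge: $\mathsf{ctxt}\,L$ is true if $L$ is true, and false otherwise. Write $e$ for the essay, $\ell$ for studying late and $\mathit{cl}$ for the library being closed. Consider the rules

$$\mathit{ab}\leftarrow \mathsf{ctxt}\,\mathit{cl}\qquad\quad \ell\leftarrow \mathsf{ctxt}\,e\wedge \mathsf{ctxt}\,\neg\mathit{ab}\qquad\quad \ell\leftarrow\mathsf{ctxt}\,\ell. \tag{1}$$

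The last rule keeps the conclusion once it has been drawn. Suppose that further rules derive both $e$ and $\mathit{cl}$. If $\mathit{cl}$ is derived first, then $\ell$ is suppressed. Otherwise $\ell$ becomes true and stays true. The program thus compares the lengths of two derivations.

Dietz Saldanha and Fandinno [4] showed that, without contexts, the WCS is captured under the Answer Set Semantics (ASP) by the *definition completion*. This translation has a unique answer set and needs no auxiliary atoms. They left open whether contextual programs can be translated with the help of default negation.

We study this question for programs with variables and without function symbols. The input is a database with no built-in order, and the meaning of a contextual program is the limit of its iteration. The *arity* of a program is the largest arity of a predicate that it defines. A contextual program is *bounded* if no atom changes its value more than a fixed number of times. An ASP program is *categorical* if it has exactly one answer set on every finite or countable database. All our ASP programs are non-disjunctive. We prove the following.

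1. Every bounded contextual program of arity $k$ has a categorical normal translation of arity $2k$ (Proposition 2).
2. For every $k\ge1$, four rules can be added to (1) to give a bounded program of arity $k$ all of whose categorical translations have answer sets with $\Omega(n^{2k})$ atoms over $n$ objects. Its own grounding has size $O(n^{k+1})$. The bound holds with arbitrary auxiliary predicates and first-order rule bodies, and has a counterpart for the well-founded semantics. This is the main result (Theorem 1).
3. Both restrictions matter. If several answer sets and quantified bodies are allowed, arity $k+1$ suffices for bounded programs. Without boundedness, no function of $k$ suffices, even with several answer sets (Propositions 3 and 4).

The first result adapts the stage comparison method of Moschovakis [16]. Gurevich and Shelah [11] used that method to reduce inflationary fixed points to least fixed points; see also Kreutzer [14], and Flum, Kubierschky and Ludäscher [8] for total well-founded models. Stage comparison doubles the arity, and the second result shows that this cannot be avoided.

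Comparing distances is a classical example of an inflationary query, due to Kolaitis and Papadimitriou [13]. For $k=1$, the need for a higher arity is essentially known, since monadic inflationary inductions go beyond monadic second-order logic (Dawar, Grädel and Kreutzer [3]). Grohe [10] separated arity $k$ from arity $k-1$ in fixed-point logics. We borrow from him the idea of structures in which short tuples carry too little information. Zhang and Zhang [19] bound the arity of translations from disjunctive into normal programs. To our knowledge, the lower bound $2k$ was not known for $k\geq2$.

Section 2 fixes the notation, and Section 3 presents both semantics. Section 4 contains the translation and the proof of its optimality.

## 2 Preliminaries

### 2.1 Syntax

Predicates are either *extensional* or *intensional*, and equality is extensional. All terms are variables. A *literal* is an atom or its strong negation, written with $\neg$. Default negation is written $\mathsf{not}$.

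A *database* $D$ consists of a non-empty, finite or countable domain and a relation for each extensional predicate. Ground atoms and ground rules are obtained by substituting elements of the domain for variables. Extensional ground atoms are true or false according to $D$. The *arity* of a program is the largest arity of its intensional predicates. A tuple is *injective* if its entries are distinct.

### 2.2 Three-valued Semantics

The truth values are ordered by $\bot<\mathsf U<\top$. An *interpretation* assigns a truth value to each intensional ground atom. Conjunction and disjunction are minimum and maximum. The unary connectives are evaluated as follows.

| $L$ | $\neg L$ | $\mathsf{ctxt}\,L$ |
|:-:|:-:|:-:|
| $\top$ | $\bot$ | $\top$ |
| $\mathsf U$ | $\mathsf U$ | $\bot$ |
| $\bot$ | $\top$ | $\bot$ |

### 2.3 Monadic Second-Order Logic

Monadic second-order logic (MSO) extends first-order logic by quantifiers over sets of elements. For finite structures over a fixed finite relational signature, write $Q\equiv_q Q'$ if they satisfy the same MSO sentences of quantifier rank at most $q$. We use two standard facts [6]:

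- The relation $\equiv_q$ has finitely many classes.
- If $Q\equiv_q Q'$, then $Q\sqcup Q''\equiv_q Q'\sqcup Q''$, where $\sqcup$ is disjoint union.

## 3 Logic Programming

### 3.1 Answer Set Semantics

An *ASP program* $\Pi$ is a finite set of rules $p(\bar x)\leftarrow\varphi$. Here $p$ is intensional, and $\varphi$ is built from $\top$, $\bot$, atoms and default-negated atoms by $\wedge,\vee,\exists,\forall$. The program is *normal* if each body is a conjunction of atoms and default-negated atoms. We read a strongly negated atom as an atom of a further predicate. A constraint $\leftarrow\varphi$ abbreviates $f\leftarrow\varphi\wedge\mathsf{not}\,f$ for a fresh atom $f$. Consistency, where it is required, is expressed by constraints.

Fix a database, and let $J$ and $K$ be sets of intensional ground atoms.- $K$ is *closed under* $\Pi^J$ if it contains the head of each ground rule whose body holds when default-negated intensional atoms are evaluated in $J$ and the other intensional atoms in $K$.
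- $\Gamma(J)$ is the least set closed under $\Pi^J$.
- $J$ is an *answer set* if $J=\Gamma(J)$ [9, 15].

A pair $(K,K')$ is *alternating* if $K=\Gamma(K')$ and $K'=\Gamma(K)$. As $\Gamma$ is antimonotone, $\Gamma^2$ has a least fixed point $W$, and $W\subseteq\Gamma(W)$. In the *well-founded model* [18], the atoms in $W$ are true and those outside $\Gamma(W)$ are false. The model is *total* if $W=\Gamma(W)$. The pair $(W,\Gamma(W))$ is alternating, and $W\subseteq K$ for every alternating pair $(K,K')$.

**Definition 1.** An ASP program is *categorical* if it has exactly one answer set on every finite or countable database.

Stratified programs are categorical. So is every program whose well-founded model is total on all databases.

### 3.2 Weak Completion Semantics with Contexts

A *contextual program* $\mathcal P$ is a finite set of rules $p(\bar x)\leftarrow C_1\wedge\dots\wedge C_j$ with $p$ intensional. Each $C_i$ is $\top$, $\bot$, a literal $L$, or $\mathsf{ctxt}\,L$. We assume that the variables $\bar x$ are distinct and that each intensional predicate heads a rule. A predicate that is meant to stay unknown receives the rule $p(\bar x)\leftarrow p(\bar x)$.

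Given an interpretation $I$, let $\Phi(I)$ assign to each ground atom the maximum value, under $I$, of the bodies of its ground rules. The fixed points of $\Phi$ are the models of the weak completion in Łukasiewicz logic. Let $I_0$ make every intensional atom unknown, and put $I_{t+1}=\Phi(I_t)$. If $I_{t+1}=I_t$, then $I_t$ is the *limit* of $\mathcal P$.

Without contexts, the limit on a finite database is the least model of the weak completion [12]. For acyclic contextual programs, it is the only fixed point [5]. For cyclic contextual programs there may be several fixed points or none, and taking the limit, when it exists, is the convention of this paper.

**Definition 2.** $\mathcal P$ is *bounded* if there is a constant $c$ such that, on every finite database, each ground atom changes its value at most $c$ times in $I_0,I_1,\dots$

A bounded program has a limit on every finite database. Programs without contexts are bounded with $c=1$, because their operator is monotone in the knowledge order.

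**Example 1.** For $k\geq1$ and $\bar x=(x_1,\dots,x_k)$, let $\mathcal P_k$ consist of (1) and the rules

$$\begin{aligned}
p(\bar x)&\leftarrow s(\bar x) &\qquad e&\leftarrow p(\bar x)\wedge g_1(\bar x)\\
p(\bar x)&\leftarrow p(x_0,\dots,x_{k-1})\wedge r(x_0,\dots,x_k) &\qquad \mathit{cl}&\leftarrow p(\bar x)\wedge g_2(\bar x).
\end{aligned}\tag{2}$$

The predicates $s,r,g_1,g_2$ are extensional. The program has arity $k$ and uses $k+1$ variables.

Each tuple $(x_0,\dots,x_k)$ in $r$ is an edge from $(x_0,\dots,x_{k-1})$ to $(x_1,\dots,x_k)$. Let $d_i\in\mathbb N\cup\{\infty\}$ be the distance from $s$ to $g_i$ along these edges.

**Proposition 1.** *The program $\mathcal P_k$ is bounded. On a finite database, $\ell$ is true in its limit if and only if $d_1<\infty$ and $d_1\le d_2$.*

*Proof.* The atoms defined in (2) do not depend on contexts, so they change at most once. The atoms $\mathit{ab}$ and $\ell$ are false at stage 1, are never unknown again, and stay true once they are true.

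The atom $e$ is true exactly from stage $d_1+2$ on, and $\mathit{cl}$ exactly from stage $d_2+2$ on. Hence $\mathit{ab}$ is false exactly at the stages $t$ with $1\le t\le d_2+2$. Finally, $\ell$ becomes true if and only if there is a stage at which $e$ is true and $\mathit{ab}$ is false. ∎

This limit is a knowledge-minimal model of the weak completion: it is least on the atoms of (2), and $\mathit{ab}$ and $\ell$ are two-valued in every model.

## 4 Correspondence between ASP and Contextual WCS

**Example 2 (Ex. 1 continued).** The direct rendering of (1) with default negation is

$$\mathit{ab}\leftarrow\mathit{cl}\qquad\qquad \ell\leftarrow e\wedge\mathsf{not}\,\mathit{ab}.\tag{3}$$

Together with (2), this is a stratified program. Its answer set contains $\ell$ if and only if $d_1<\infty=d_2$. It therefore disagrees with $\mathcal P_k$ whenever $d_1\le d_2<\infty$.

A correct translation has to keep track of stages. As there is no order on the domain with which to count, we name each stage by a change that happens in it.

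### 4.1 A Translation of Arity $2k$

Let $\mathcal P$ be bounded with constant $c$. A *history* is a sequence of at most $c+1$ truth values that starts with $\mathsf U$ and has no two equal neighbours. For a history $h$ and a truth value $w$, let $h\circ w$ be $hw$ if this is a history, and $h$ otherwise. On any database, define for each intensional ground atom $a$

$$H_0(a)=\mathsf U,\qquad H_{t+1}(a)=H_t(a)\circ\Phi(\mathrm{last}\,H_t)(a),$$

where $\mathrm{last}\,H_t$ gives each atom the last value of its history. On finite databases, boundedness gives $\mathrm{last}\,H_t=I_t$.

A *tick* is either the symbol $0$ or a pair $(a,h)$ in which $h$ has length at least two. Its *time* $\tau$ is defined by $\tau(0)=0$ and $\tau(a,h)=\min\{t\mid H_t(a)=h\}$, with $\min\emptyset=\infty$. Some tick has time $t+1$ if and only if $H_{t+1}\neq H_t$. Since $H_t$ determines $H_{t+1}$, the finite times of ticks form an initial segment of $\mathbb N$.

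Take a rule $a\leftarrow B$ of $\mathcal P$ whose body contains the intensional atoms $a_1,\dots,a_j$, and take histories $\bar h=(h_1,\dots,h_j)$. For a tick $\alpha$, let $B[\alpha,\bar h]$ be the conjunction of

- the atom $\mathit{tick}(\alpha)$,
- the atoms $\mathit{hist}(\alpha,a_i,h_i)$, and
- the extensional conjuncts of $B$, with $\mathsf{ctxt}$ dropped and $\neg$ replaced by $\mathsf{not}$.

Let $B(\bar h)$ be the value of the conjunction of the non-extensional conjuncts of $B$ when each $a_i$ has the last value of $h_i$.

**Definition 3.** The *stage completion* $\hat{\mathcal P}$ consists of the following rules, where $\alpha,\beta$ range over ticks, $a$ over intensional atoms, $h$ over histories and $w$ over truth values:

$$\mathit{tick}(0)\qquad\qquad \mathit{hist}(0,a,\mathsf U)\tag{4}$$

$$\begin{aligned}
\mathit{tr}(\alpha,a)&\leftarrow B[\alpha,\bar h]&&\text{if }B(\bar h)=\top\\
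\mathit{nf}(\alpha,a)&\leftarrow B[\alpha,\bar h]&&\text{if }B(\bar h)\neq\bot\\
\mathit{new}(\alpha,a,\top)&\leftarrow\mathit{tr}(\alpha,a)\\
\mathit{new}(\alpha,a,\mathsf U)&\leftarrow\mathit{nf}(\alpha,a)\wedge\mathsf{not}\,\mathit{tr}(\alpha,a)\\
\mathit{new}(\alpha,a,\bot)&\leftarrow\mathit{tick}(\alpha)\wedge\mathsf{not}\,\mathit{nf}(\alpha,a)\\
\mathit{next}(\alpha,(a,h\circ w))&\leftarrow\mathit{hist}(\alpha,a,h)\wedge\mathit{new}(\alpha,a,w)&&\text{if }h\circ w\neq h\\
\mathit{busy}(\alpha)&\leftarrow\mathit{next}(\alpha,\beta)
\end{aligned}\tag{5}$$

$$\begin{aligned}
\mathit{tick}(\beta)&\leftarrow\mathit{next}(\alpha,\beta)\\
\mathit{hist}(\beta,a,h\circ w)&\leftarrow\mathit{next}(\alpha,\beta)\wedge\mathit{hist}(\alpha,a,h)\wedge\mathit{new}(\alpha,a,w)
\end{aligned}\tag{6}$$

$$\begin{aligned}
a&\leftarrow\mathit{hist}(\alpha,a,h)\wedge\mathsf{not}\,\mathit{busy}(\alpha)&&\text{if }h\text{ ends in }\top\\
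\neg a&\leftarrow\mathit{hist}(\alpha,a,h)\wedge\mathsf{not}\,\mathit{busy}(\alpha)&&\text{if }h\text{ ends in }\bot.
\end{aligned}\tag{7}$$

Histories, truth values, the symbol $0$ and the predicate symbols of $\mathcal P$ are treated as parts of the new predicate names. Each new atom mentions at most two atoms of $\mathcal P$. So if $\mathcal P$ has arity $k$, then $\hat{\mathcal P}$ is a finite normal program of arity $2k$.

**Proposition 2.** *Let $\mathcal P$ be bounded. The well-founded model of $\hat{\mathcal P}$ is total on every database, so $\hat{\mathcal P}$ is categorical. On a finite database, the intensional literals of $\mathcal P$ in the answer set are exactly those true in the limit of $\mathcal P$.*

*Proof.* Call the first argument of an auxiliary atom its *owner*. Let $M$ contain the following atoms for each tick $\alpha$ of finite time $t$, where $w_a=\Phi(\mathrm{last}\,H_t)(a)$:

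- $\mathit{tick}(\alpha)$, all $\mathit{hist}(\alpha,a,H_t(a))$, and all $\mathit{new}(\alpha,a,w_a)$;
- $\mathit{tr}(\alpha,a)$ if $w_a=\top$, and $\mathit{nf}(\alpha,a)$ if $w_a\ne\bot$;
- $\mathit{next}(\alpha,\beta)$ if $\tau(\beta)=t+1$, and $\mathit{busy}(\alpha)$ if there is such a $\beta$.

Let $(K,K')$ be alternating. Say that an atom is *settled* if it belongs to all or none of $K,K',M$. We show by induction on $t$ that all atoms with owners of time less than $t$ are settled, and so are the $\mathit{tick}$ and $\mathit{hist}$ atoms with owners of time $t$. For $t=0$ this follows from (4), since (6) never has $\beta=0$.

Assume the claim for $t$. The rules (5), read from top to bottom, settle the remaining atoms with owners of time $t$. Next we show:

> (∗) If $\mathit{hist}(\beta,a,h')\in K\cup K'$ and $\tau(\beta)>t$, then $H_{t+1}(a)$ is a prefix of $h'$.

We use induction on the derivation of this atom in $\Gamma(K')$ or $\Gamma(K)$. The atom comes from (6), with some tick $\alpha$. If $\tau(\alpha)\le t$, the body atoms are in $M$, so $\tau(\alpha)=t$ and $h'=H_{t+1}(a)$. If $\tau(\alpha)>t$, then $H_{t+1}(a)$ is already a prefix of the history in the body. This proves (∗).

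Now let $\beta=(a,H_{t+1}(a))$ have time $t+1$. Deriving $\mathit{next}(\alpha,\beta)$ requires an atom $\mathit{hist}(\alpha,a,h)$ in which $h$ is a proper prefix of $H_{t+1}(a)$. By (∗), this forces $\tau(\alpha)\le t$. Hence $\mathit{next}(\alpha,\beta)$ is derived exactly for the ticks $\alpha$ of time $t$, and at least one of these exists. By (6), the $\mathit{tick}$ and $\mathit{hist}$ atoms of $\beta$ are settled. This completes the induction.

No atom with an owner of infinite time is derived. Indeed, each rule in (5) has a positive body atom with the same owner as its head. A first such atom would therefore come from (6) with $\tau(\alpha)<\infty$, and then $\tau(\beta)=\tau(\alpha)+1$ is finite.

Thus $K$ and $K'$ both consist of $M$ and its consequences under (7). The only ticks of finite time that are not busy are those of the time $t$ with $H_{t+1}=H_t$, if there is one. So (7) yields a consistent set of literals, which on a finite database is the limit. ∎

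### 4.2 Databases that Hide Distances

We now prepare the lower bound, with $k\ge1$ fixed. Our databases have two parts. In each part, a $k$-tuple determines its distance from $s$, whereas fewer than $k$ elements reveal nothing. An atom with fewer than $2k$ arguments can then refer to distances in only one of the parts.

A *block of height $m$* is a set $A$ with a colouring $\chi$ of its injective $k$-tuples by $0,\dots,m$. A *demand* consists of a finite set $S\subseteq A$ and a colour for each injective $k$-tuple over $S\cup\{*\}$ that contains the new symbol $*$. An element of $A\setminus S$ *meets* the demand if substituting it for $*$ gives tuples of these colours. The block is *$v$-rich* if every demand with $|S|<v$ is met. This is a version of the extension axioms for random structures [7].

**Lemma 1.** *Given $m$ and $v$, there is $\delta>0$ such that, for all large $N$, some block of height $m$ with $N$ elements meets each demand with $|S|<v$ by at least $\delta N$ elements. There is also a countable block of height $m$ that is $v$-rich for all $v$.*

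*Proof.* Choose the colours independently and uniformly. Given a demand with $|S|<v$, the elements outside $S$ meet it independently, each with probability at least $\rho=(m+1)^{-v^k}$. Put $\delta=\rho/2$. By the Chernoff bound, fewer than $\delta N$ elements meet the demand with probability $e^{-\Omega(N)}$. There are only $O(N^{v-1})$ such demands, which proves the first statement. On a countably infinite set, each of the countably many demands is met with probability one. ∎

**Definition 4.** Let $A$ and $B$ be disjoint blocks of heights $m$ and $m'$. The database $D(A,B)$ has domain $A\cup B$ and the following relations, all consisting of injective tuples within one block:

- $s$ contains the $k$-tuples of colour $0$;
- $r$ contains $(x_0,\dots,x_k)$ if $\chi(x_1,\dots,x_k)=\chi(x_0,\dots,x_{k-1})+1$;
- $g_1$ contains the $k$-tuples of colour $m$ in $A$, and $g_2$ those of colour $m'$ in $B$.

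It has *heights* $(m,m')$, and it is *$v$-rich* if both blocks are. We always take $v>k$.

**Example 3 (Ex. 1 continued).** In a $v$-rich block all colours occur, and every tuple of colour $i>0$ has a predecessor of colour $i-1$. As each edge increases the colour by one, the distance of a tuple from $s$ is its colour. By Proposition 1, $\mathcal P_k$ makes $\ell$ true on a finite $v$-rich database of heights $(m,m')$ if and only if $m\le m'$.

The *shape* of a tuple records which entries are equal and in which block each entry lies. Its *type* records, in addition, the colours of all injective $k$-tuples formed from its entries within one block. For given heights there are finitely many types of each length. Every $v$-rich database realizes all those of length at most $v$, by meeting one demand for each distinct entry.

A relation is *invariant* if membership depends only on the type. Two invariant relations, on databases of the same heights, are *twins* if they are given by the same set of types. We apply both terms to sets of ground atoms, predicate by predicate.

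**Lemma 2.** *Let $D,D'$ be $v$-rich databases of the same heights, expanded by twin relations of arity at most $v$. Every first-order formula with at most $v$ variables defines twin relations on them.*

*Proof.* We show by induction on the formula that tuples $\bar u$ in $D$ and $\bar u'$ in $D'$ of the same type satisfy it alike. The extensional relations are determined by types, so this holds for atoms. The Boolean connectives are immediate.

For $\exists y\,\varphi$, the tuples have length less than $v$. Let $z$ be a witness for $\bar u$. If $z$ is an entry of $\bar u$, let $z'$ be the corresponding entry of $\bar u'$. Otherwise the colours of the tuples involving $z$ specify a demand in the corresponding block of $D'$, and we let $z'$ meet it. In both cases $(\bar u,z)$ and $(\bar u',z')$ have the same type, so $z'$ is a witness for $\bar u'$. The converse is symmetric. Taking $D=D'$ gives invariance. ∎

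**Lemma 3.** *Given an ASP program $\Pi$, the following hold for all sufficiently large $v$ and all $v$-rich databases of given heights.*

1. *The operator $\Gamma$ maps twins to twins. In particular, it preserves invariance.*
2. *The sets $W$ and $\Gamma(W)$ are given by sets of types that depend only on the heights.*
3. *If $\Pi$ is categorical, the same is true of its answer set.*

*Proof.* One application of the rules of $\Pi^J$ is described by first-order formulas. Let $v$ exceed their numbers of variables and all arities. By Lemma 2, the stages in the computation of $\Gamma$ from twins are twins. As there are finitely many types, the stages reach their fixed point after finitely many steps. This proves (1). Applying the same argument to the iteration of $\Gamma^2$ from $\emptyset$ proves (2).

For (3), take countable blocks of the given heights that are rich for every $v$. By the back-and-forth argument, a colour-preserving bijection between finite subsets of such a block extends to a colour-preserving permutation of the block. Hence any two tuples of the same type are related by an automorphism of the resulting database.

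Automorphisms map answer sets to answer sets, so the unique answer set on this database is invariant. By (1), its twin on any $v$-rich database of these heights is a fixed point of $\Gamma$. That twin is therefore the unique answer set there. ∎

Call a shape *wide* if it has at least $k$ distinct entries in each of the two blocks, and *narrow* otherwise. A relation is *thin* if it is invariant and all its tuples have narrow shapes. Every invariant relation of arity less than $2k$ is thin. A *thin sentence* is a second-order sentence over the extensional predicates whose relation quantifiers range over thin relations.

**Lemma 4.** *There are no thin sentence $\Psi$ and number $v$ such that every finite $v$-rich database of heights $(m,m')$ satisfies $\Psi$ exactly when $m\le m'$.*

*Proof.* We turn $\Psi$ into an MSO sentence about a disjoint union. Let $j_0\ge1$ bound the arities of the relation variables in $\Psi$. For a finite database $D(A,B)$, let $Q_1(A)$ be the structure whose elements are the tuples over $A$ of length $0,\dots,j_0$. We identify tuples of length one with elements of $A$. The relations of $Q_1(A)$ are:

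- a unary predicate marking all its elements as belonging to the first block;
- a unary predicate for each length;
- for each $i$, the relation between a tuple and its $i$-th entry;
- the relation $\approx$ of having the same type;
- the extensional relations restricted to $A$.

Define $Q_2(B)$ likewise, with a marker for the second block. The common signature does not depend on the heights. Note that $Q_1(A)$ depends only on $A$, and $Q_2(B)$ only on $B$.

For each narrow shape $\sigma$, fix a block in which it has fewer than $k$ distinct entries. The *core* of a tuple of shape $\sigma$ is its subtuple of entries in the other block. The entries outside the core form no injective $k$-tuple. Hence the type of the tuple is determined by $\sigma$ and the type of its core.

Take a family of $\approx$-closed subsets $X_\sigma$ of $Q_1(A)\sqcup Q_2(B)$, one for each narrow shape of length $j$. It defines the relation

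$$R=\{\bar u\mid \bar u\text{ has a narrow shape }\sigma\text{ and its core is in }X_\sigma\}.\tag{8}$$

This relation is thin. Conversely, every thin relation $R$ has this form: let $X_\sigma$ be the $\approx$-closure of the set of cores of its tuples of shape $\sigma$.

The number of shapes depends only on $j$. Both $\approx$-closure and membership in (8) are first-order conditions on the sets $X_\sigma$. We may therefore replace each relation quantifier in $\Psi$ by finitely many set quantifiers, and restrict its element quantifiers to tuples of length one. The result is an MSO sentence that holds in $Q_1(A)\sqcup Q_2(B)$ if and only if $\Psi$ holds in $D(A,B)$. Let $q$ be its quantifier rank.

For each $m$, choose a finite $v$-rich block $A_m$ of height $m$. There are $m<m'$ with $Q_1(A_m)\equiv_q Q_1(A_{m'})$. Let $B$ be a fresh copy of $A_m$. By Section 2.3, $\Psi$ has the same value in $D(A_m,B)$ and $D(A_{m'},B)$. Their heights are $(m,m)$ and $(m',m)$, so $\Psi$ should hold in the first and fail in the second. ∎

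### 4.3 Optimality of the Translation

With Lemmas 1–4 in place, we can prove the main result.

**Theorem 1.** *Let $k\ge1$, and let $\Pi$ be a non-disjunctive ASP program as in Section 3.1, of any arity, over the extensional predicates of $\mathcal P_k$. Suppose that one of the following holds.*

1. *$\Pi$ is categorical and, on every finite database, its answer set contains $\ell$ if and only if $\ell$ is true in the limit of $\mathcal P_k$.*
2. *On every finite database, $\ell$ is true in the well-founded model of $\Pi$ if and only if it is true in the limit of $\mathcal P_k$.*

*Then there is $\varepsilon>0$ such that, for every sufficiently large even $n$, there is a database with $n$ elements on which at least $\varepsilon n^{2k}$ intensional atoms belong to the answer set (case 1), or are not false in the well-founded model (case 2). In particular, $\Pi$ has arity at least $2k$.*

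*Proof.* Choose $v$ as in Lemma 3. On a finite $v$-rich database, let $Z$ be the answer set in case 1, and let $Z=\Gamma(W)$ in case 2. By Lemma 3, $Z$ is given by sets of types that depend only on the heights.

Suppose that $Z$ is thin for all heights. For thin sets of ground atoms $X$ and $Y$, we claim that

$$X=\Gamma(Y)\iff X\text{ is closed under }\Pi^Y\text{ and no thin proper subset of }X\text{ is.}\tag{9}$$

The implication from left to right is immediate. For the converse, $\Gamma(Y)$ is contained in the closed set $X$ and is invariant by Lemma 3. It is therefore thin, and must equal $X$.

Closure under $\Pi^Y$ is first-order. So (9) expresses $X=\Gamma(Y)$ using quantifiers over thin relations only. Consider the following thin sentences.

- In case 1: there is a thin $X$ with $X=\Gamma(X)$ and $\ell\in X$. This holds if and only if $\ell\in Z$, since $Z$ is thin and is the only answer set.
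- In case 2: every alternating pair $(X,Y)$ of thin sets has $\ell\in X$. The set $W\subseteq Z$ is invariant, hence thin, so $(W,Z)$ is such a pair. All such pairs have $W\subseteq X$. Thus the sentence holds if and only if $\ell\in W$.

By the hypothesis and Example 3, the respective sentence holds on a finite $v$-rich database exactly when $m\le m'$. This contradicts Lemma 4.

Consequently there are heights $(m,m')$ for which $Z$ contains, for some predicate, all tuples of some type with a wide shape. This type has $d\ge2k$ distinct entries. Take blocks of these heights with $N=n/2$ elements each from Lemma 1, and let $\delta$ be the smaller of their two constants. Choosing the distinct entries one after another, we find at least $(\delta N)^d$ tuples of this type. For large $n$, this is at least $(\delta/2)^{2k}n^{2k}$. ∎

The stage completion has $O(n^{2k})$ ground atoms. Both conclusions of Theorem 1 are therefore tight.

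**Corollary 1.** *For every $k\geq1$, the least arity that suffices to translate all bounded contextual programs of arity $k$ into categorical ASP programs, correctly on finite databases, is $2k$. The same holds for translations into programs under the well-founded semantics.*

*Proof.* Combine Propositions 1 and 2 with Theorem 1. ∎

**Corollary 2.** *No program without contexts and of arity less than $2k$ makes $\ell$ true under the WCS on the same finite databases as $\mathcal P_k$.*

*Proof.* Form the definition completion of [4] with quantifiers. That is, collect the rules for each predicate into one rule $p(\bar x)\leftarrow\varphi$ with existentially quantified local variables, and add $\neg p(\bar x)\leftarrow\neg\varphi$. Move negations to the atoms, and read negated extensional atoms with $\mathsf{not}$.

This program has the same arity. It is categorical, since no intensional atom is default-negated. Its bottom-up stages are the sets of literals true in $I_0,I_1,\dots$, so on finite databases its answer set is the limit. Now apply Theorem 1. ∎

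The lower bound also applies to fixed-point logic. A least fixed-point sentence is *parameter-free* if the formulas defining its fixed points have no free element variables besides their arguments. Every sentence can be put into this form by turning parameters into further arguments.

**Corollary 3.** *For every $k\ge1$, some query of a simultaneous inflationary induction of arity $k$ is not defined on finite structures by any parameter-free least fixed-point sentence of arity less than $2k$. This holds even with nested, simultaneous and negated fixed points.*

*Proof.* Read (2) and (3) as an inflationary induction. The stage count of Proposition 1 shows that it derives $\ell$ if and only if $d_1<\infty$ and $d_1\le d_2$.

Given a sentence as in the statement, let $v$ exceed $2k$ and its number of variables. Consider finite $v$-rich databases. By Lemma 2 and induction on the sentence, each fixed point is invariant whenever its free relation variables are. It is then the least invariant tuple of relations closed under its defining formulas. These relations are thin because their arities are less than $2k$. Replacing each fixed point by this description gives an equivalent thin sentence, and Lemma 4 applies. ∎

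### 4.4 Several Answer Sets and Unbounded Programs

Theorem 1 rests on the fact that a categorical program cannot break symmetries. A program with several answer sets can.

**Proposition 3.** *For every bounded contextual program of arity $k\ge1$, there is an ASP program of arity at most $k+1$, with quantifiers in its bodies, that has an answer set on each finite database and whose answer sets there all agree with the limit.*

*Proof.* On $n\ge2$ elements the iteration stops after $O(n^k)$ steps. Its stages, including one repetition of the limit, can thus be numbered by $j$-tuples of elements, for a constant $j$.

Using pairs of rules $g\leftarrow\mathsf{not}\,g'$ and $g'\leftarrow\mathsf{not}\,g$, guess a linear order and the complete history of each atom. Guess also the $j$ digits of the time of each change, using one predicate of arity at most $k+1$ for each digit of each change.

The statement that atom $a$ has value $w$ at time $\bar t$ is now first-order. Add constraints requiring that the guesses are well formed, and that the resulting sequence starts with $I_0$, follows $\Phi$ and ends in a fixed point. Derive the literals that are true at the last time. The finitely many databases with one element are handled by separate rules. ∎

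Our last result follows from a theorem of Ajtai [1]: for $i\ge2$, no existential second-order sentence with quantified relations of arity less than $i$ expresses, on finite structures, that an $i$-ary relation has an even number of tuples. A finite database is *ordered* if it contains the successor relation and the first and last elements of a linear order on its domain.

**Proposition 4.** *For every $j\ge1$, there is a contextual program of arity 1, with an extensional predicate of arity $2j+1$, that has a limit on every ordered database and whose query on these databases is not computed by any ASP program of arity at most $j$, under either brave or cautious reasoning.*

*Proof.* Let $u$ be extensional of arity $i=2j+1$. Abbreviate $\mathsf{ctxt}\,c_1(x_1)\wedge\dots\wedge\mathsf{ctxt}\,c_i(x_i)$ by $C(\bar x)$. Let $\mathit{lex}(\bar x,\bar y)$ say that $\bar y$ is the lexicographic successor of $\bar x$. This is a disjunction of conjunctions of extensional atoms, and stands for one rule per disjunct. Take the following rules, for $1\le b\le i$:

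$$\begin{aligned}
&\mathit{go}\leftarrow\top &&\mathit{late}\leftarrow\mathsf{ctxt}\,\mathit{go}\\
&c_b(y)\leftarrow\mathit{first}(y)\wedge\mathsf{ctxt}\,\neg\mathit{late} &&c_b(y_b)\leftarrow C(\bar x)\wedge\mathit{lex}(\bar x,\bar y)\\
&\mathit{end}\leftarrow C(\bar x)\wedge\mathit{last}(x_1)\wedge\dots\wedge\mathit{last}(x_i) &&\mathit{end}\leftarrow\mathsf{ctxt}\,\mathit{end}\\
&\mathit{odd}\leftarrow C(\bar x)\wedge u(\bar x)\wedge\mathsf{ctxt}\,\neg\mathit{odd} &&\mathit{odd}\leftarrow C(\bar x)\wedge\neg u(\bar x)\wedge\mathsf{ctxt}\,\mathit{odd}\\
&\mathit{odd}\leftarrow\mathsf{ctxt}\,\mathit{end}\wedge\mathsf{ctxt}\,\mathit{odd}.
\end{aligned}$$

For $0\le t<n^i$, at stage $t+2$ the predicates $c_b$ hold the $(t+1)$-st tuple, and $\mathit{odd}$ holds the parity of $u$ on the preceding tuples. Afterwards the $c_b$ are empty, and $\mathit{end}$ preserves the result. So $\mathit{odd}$ is true in the limit if and only if $|u|$ is odd.

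For an ASP program of arity at most $j$, the existence of an answer set with or without $\mathit{odd}$ is existential second-order of arity at most $2j$. Guess $J$ and a linear order on its atoms. Then state that $J$ is closed under $\Pi^J$ and that each of its atoms follows under $\Pi^J$ from earlier ones.

The order on the domain can be guessed too. Flipping the membership of the first tuple in $u$ exchanges odd and even. Either mode of reasoning would therefore contradict Ajtai's theorem. ∎

## 5 Conclusions and Future Work

Default negation does capture the limit of every bounded contextual program on finite databases. For non-disjunctive programs that are categorical, or are read under the well-founded semantics, the worst-case arity of such a translation is exactly $2k$. The definition completion preserves the arity, so the three rules (1) are responsible for the doubling. They compare the progress of two independent derivations, and on the databases of Section 4.2 an atom needs $k$ arguments from each derivation to record that comparison.

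The lower bound concerns cyclic programs read through their iteration. It also uses the absence of a built-in order and of aggregates. It would be useful to know the exact cost when these are available.

Two further questions remain. First, Lemma 3 uses the uniqueness of the answer set on a countable database. We do not know whether Theorem 1 holds for every $k$ when uniqueness is assumed only on finite databases, although its second case covers all programs whose well-founded model is total there. Second, one may translate in the opposite direction, from stratified programs into programs under the WCS without contexts. Our argument does not separate these two classes, and we do not know whether that translation must also double the arity.
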